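# Prescribing the smoother through the shape of a 3D domain: Fitted values, regression coefficients, and principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatial regression with partial differential equation regularization adapts to the shape of the domain. We ask which smoothers the shape can produce. We consider the undiscretized estimator with Laplacian penalty and homogeneous Neumann conditions, at finitely many fixed locations in $\mathbb R^3$. Take any symmetric matrix that preserves constants and has its other eigenvalues in $(0,1)$. We prove that, for each sufficiently large smoothing parameter, it is exactly the smoothing matrix of some smooth domain. The domain can be a topological ball containing any given Euclidean ball around the data. It can also be obtained from any given smooth domain by cutting one sulcus of arbitrarily small volume and area. For a fixed smoothing parameter, we determine all limits of the smoothing matrix in both regimes. A boundary at distance $R$ has a vanishing effect if the volume is $o(R^4)$, and $O(R^4)$ does not suffice. Under explicit nondegeneracy conditions on the data, the shape can also prescribe the regression coefficients or, for large smoothing parameter, the pattern of the first principal component. On planar domains and orientable surfaces of bounded topology, by contrast, some smoothers cannot even be approximated once the number of locations is large.

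**KEYWORDS** boundary effects, complex domains, Neumann Green function, smoothing matrix, spatial regression with differential regularization

## 1 | INTRODUCTION

We study how far the geometry of a three-dimensional (3D) domain can determine the outcome of an analysis that adapts to it. The motivation comes from Arnone et al. (2023), who extend spatial regression with partial differential equation regularization (SR-PDE) to volumes and apply it to neuroimaging signals in the gray matter. Their method avoids treating points on opposite banks of a sulcus as neighbors. Its default version penalizes the Laplacian and imposes zero flux at the boundary. The shape of the domain is then the only problem-specific input, and in imaging this shape is itself produced by a segmentation algorithm.

One might expect the role of the shape to be limited. It might act roughly by replacing straight segments with paths inside the domain, and it might cease to matter when the boundary is far from the data. This leads to the question of the present article. *With the data locations and the differential operator fixed, which smoothers can be obtained by changing only the domain?*

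Smoothing that respects the domain has a long history in two dimensions (2D), both in the plane (Ramsay, 2002; Sangalli et al., 2013; Wood et al., 2008) and on surfaces (Ettinger et al., 2016; Lila et al., 2016). Consistency results, such as those of Arnone et al. (2022), keep the domain fixed. The dependence on the domain has been studied for Whittle–Matérn fields, whose operator has a positive reaction term. For these, Khristenko et al. (2019) prove that the effect of the boundary of a box decays exponentially with the margin. To our knowledge, the set of smoothers attainable by varying the shape has not been investigated.

The closest results belong to analysis. Colin de Verdière (1987) prescribes finitely many eigenvalues of a Laplacian, with arbitrary multiplicities in dimension at least three, whereas on surfaces the topology bounds the multiplicities (Cheng, 1976). Hempel et al. (1991) prescribe the essential Neumann spectrum using rooms and passages. Camar-Eddine and Seppecher (2002) characterize the limits of 3D diffusion energies under varying conductivity; these limits may be nonlocal, but they obey the maximum principle. We borrow from this literature the use of chambers with narrow openings, the negligibility of thin tubes (Rauch & Taylor, 1975), and the passage from approximate to exact prescription by a topological argument. Here, however, a whole matrix attached to given points is prescribed, without sign restrictions and with neither the coefficients nor the topology changed.

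We show that in 3D the shape can add any positive-definite matrix to the kernel of the estimator. It can do so from arbitrarily far away, with all shortest paths between data locations remaining straight. It can also do so through one arbitrarily small sulcus. Matching converses identify all limits in both regimes. We then prove that 2D domains of bounded topology lack this freedom.

Section 2 states the results on smoothing and semiparametric regression. Section 3 treats principal components, Section 4 treats 2D domains, and Section 5 discusses the scope of the results. All proofs are in the Supporting Information, which follows the references.

## 2 | SMOOTHING AND SEMIPARAMETRIC REGRESSION ON A VARIABLE DOMAIN

Fix a set $P=\{p_1,\dots,p_n\}$ of $n\ge2$ distinct points of $\mathbb R^3$. A *domain* is a bounded connected open set containing $P$. It is *smooth* if its closure is a $C^\infty$ manifold with boundary and the domain is the interior of that manifold. Diffeomorphisms between smooth domains are understood up to the boundary. For a smooth domain $\Omega$, data $\mathbf z\in\mathbb R^n$, and $\lambda>0$, the SR-PDE estimator minimizes

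$$\sum_{i=1}^n\{z_i-f(p_i)\}^2+\lambda\int_\Omega(\Delta f)^2\tag{1}$$

over $V=\{f\in H^2(\Omega):\partial_\nu f=0\text{ on }\partial\Omega\}$. We write its fitted values as $S_{\Omega,\lambda}\mathbf z$.

Let $\mathbf 1$ be the vector of ones, $J=\mathbf 1\mathbf 1^\top/n$, and $H=\mathbf 1^\perp$ the space of contrasts. Operators on $H$ are identified with matrices that annihilate $\mathbf 1$. The symbols $\prec$ and $\preceq$ always compare quadratic forms on $H$.

For $a\in H$, the *potential* $u_a^\Omega$ solves

$$-\Delta u_a^\Omega=\sum_i a_i\delta_{p_i},\qquad \partial_\nu u_a^\Omega=0,\qquad\int_\Omega u_a^\Omega=0 .$$

The *kernel matrix* $K_\Omega$ is defined on $H$ by $a^\top K_\Omega b=\int_\Omega u_a^\Omega u_b^\Omega$. The following is the usual reproducing kernel representation (Wahba, 1990).

**Proposition 1.** *We have $K_\Omega\succ0$ and*

$$S_{\Omega,\lambda}=J+K_\Omega(K_\Omega+\lambda I)^{-1}.\tag{2}$$

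*The minimum of (1) is $\lambda\,\mathbf z^\top(I-J)(K_\Omega+\lambda I)^{-1}(I-J)\mathbf z$.*

The proof is in Section A of the Supporting Information. Formula (2) shows that $S_{\Omega,\lambda}$ belongs to

$$\mathcal S=\{S=S^\top: S\mathbf 1=\mathbf 1,\ 0\preceq S\preceq I\}.$$

### 2.1 | Distant boundaries

In the whole space, the potential and the kernel matrix are

$$u_a^E(x)=\sum_i\frac{a_i}{4\pi|x-p_i|},\qquad a^\top K_Eb=\int_{\mathbb R^3}u_a^Eu_b^E=-\frac1{8\pi}\sum_{i,j}a_ib_j|p_i-p_j| .$$

The corresponding matrix $S_{E,\lambda}$, defined by (2), is kriging with a linear variogram in the Euclidean distance. Let $B_R$ be the ball of radius $R$ centered at the origin.

**Theorem 1.**

*(a) For every symmetric $A\succ0$ on $H$ and every $R$ with $P\subset B_R$, there is a smooth domain $\Omega\supset B_R$, diffeomorphic to a ball, such that $K_\Omega=K_E+A$.*

*(b) There are $C$ and $R_0$, depending only on $P$, such that every smooth domain $\Omega\supset B_R$ with $R\ge R_0$ satisfies*

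$$-CR^{-1}I\preceq K_\Omega-K_E\preceq C\,|\Omega|\,R^{-4}I .$$

*(c) There are smooth domains $\Omega_R\supset B_R$, diffeomorphic to a ball, with $|\Omega_R|=O(R^4)$ and $\liminf_{R\to\infty}\|K_{\Omega_R}-K_E\|>0$.*

Moving the boundary away therefore recovers the Euclidean smoother if the volume is $o(R^4)$, and this condition cannot be relaxed to $O(R^4)$.

### 2.2 | Thin sulci

Let $\Omega_0$ be a smooth domain. An *$\varepsilon$-modification* of $\Omega_0$ is a smooth domain $\Omega\subset\Omega_0$ such that

$$|\Omega_0\setminus\Omega|<\varepsilon,\qquad\operatorname{area}(\partial\Omega\cap\Omega_0)<\varepsilon .$$

A *sulcus* is a topological 3-ball in $\overline\Omega_0$ that meets $\partial\Omega_0$ in a disc.

**Theorem 2.**

*(a) For every symmetric $A\succ0$ on $H$ and every $\varepsilon>0$, there is an $\varepsilon$-modification $\Omega$ of $\Omega_0$ such that $K_\Omega=K_{\Omega_0}+A$. It is obtained by removing one sulcus and is diffeomorphic to $\Omega_0$.*

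*(b) If $\Omega_j$ are $\varepsilon_j$-modifications of $\Omega_0$ and $\varepsilon_j\to0$, then $K_{\Omega_j}\succeq(1-o(1))K_{\Omega_0}$. If the $\Omega_j$ also contain a fixed neighborhood of $P$, then $K_{\Omega_j}\to K_{\Omega_0}$.*

Theorems 1 and 2 are proved in Sections B and C of the Supporting Information. Both use the same device. A chamber of volume $m$ is walled off from the domain, except for tiny equal windows at the tips of thin arms. The potential in the chamber is then nearly constant and equal to the average of the potentials outside the windows. Writing this average as $a^\top g$, the chamber contributes about $m\,gg^\top$ to the kernel matrix. The positions of the windows control the direction of $g$. Distant windows give a small $g$ and need a large chamber, while windows near the data give a large $g$ and need a tiny one. In 3D the arms of different chambers can pass one another freely.

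### 2.3 | Attainable smoothers and regression coefficients

From now on, $\mathcal C$ denotes either of the following classes:

- the smooth domains diffeomorphic to a ball that contain a given $B_R\supset P$;
- the $\varepsilon$-modifications diffeomorphic to $\Omega_0$, for given $\Omega_0$ and $\varepsilon$.

**Corollary 1.** *Let $S\in\mathcal S$.*

*(a) If $0\prec S\prec I$, then for every sufficiently large $\lambda$ there is $\Omega\in\mathcal C$ with $S_{\Omega,\lambda}=S$.*

*(b) Fix $\lambda>0$. Then $S$ is a limit of $S_{\Omega_j,\lambda}$ along smooth domains $\Omega_j\supset B_{R_j}$ with $R_j\to\infty$ if and only if $S\succeq S_{E,\lambda}$. It is a limit along $\varepsilon_j$-modifications of $\Omega_0$ with $\varepsilon_j\to0$ if and only if $S\succeq S_{\Omega_0,\lambda}$.*

Tuning $\lambda$ does not remove this freedom. For any $K\succ0$ and large $c$, some $\Omega\in\mathcal C$ has $K_\Omega=cK$. By (2), this one domain reproduces the entire regularization path of the kernel $K$. Generalized cross-validation therefore selects the same fits for both, whatever the data.

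In the semiparametric model, $\mathbf z$ is replaced in (1) by $\mathbf z-W\beta$, where $W$ is an $n\times q$ covariate matrix, and one also minimizes over $\beta$.

**Corollary 2.** *Suppose that $(\mathbf 1,W,\mathbf z)$ has rank $q+2$. For every $\lambda>0$ and every $\beta^*\in\mathbb R^q$, there is $\Omega\in\mathcal C$ on which $\hat\beta=\beta^*$.*

Both corollaries are proved in Section D of the Supporting Information.

## 3 | SMOOTH PRINCIPAL COMPONENTS

Let $Z=(z_{ji})$ be an $m\times n$ data matrix whose rows are signals observed on $P$. Following Huang et al. (2008), Arnone et al. (2023) define the first component by minimizing

$$\sum_{j,i}\{z_{ji}-s_jf(p_i)\}^2+\lambda\int_\Omega(\Delta f)^2\tag{3}$$

over $f\in V$ and unit vectors $s\in\mathbb R^m$. For generic data, the shape can impose almost any spatial pattern on this component.

**Corollary 3.** *Let $b\in H$ satisfy $(Zb)^\top Z\mathbf 1\ne0$. For every sufficiently large $\lambda$, there is $\Omega\in\mathcal C$ on which the minimizer of (3) is unique up to sign and has values $c_0\mathbf 1+c_1b$ on $P$, with $c_1\neq0$.*

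The proof is in Section D of the Supporting Information.

## 4 | PLANAR DOMAINS AND SURFACES

Let $X$ be a compact connected oriented smooth Riemannian surface with smooth, possibly empty, boundary. With distinct interior data locations and the Laplace–Beltrami operator in (1), Proposition 1 holds unchanged. Let $\gamma(X)$ be the genus of $X$ if $X$ has no boundary, and the genus of its double otherwise. A sphere has $\gamma=0$, and a planar domain with $k$ holes has $\gamma=k$.

**Theorem 3.** *For every $\gamma\ge0$ there is an integer $M$ with the following property. Let $n\ge M^3$, and let $\ell$ map $\{1,\dots,n\}$ onto the grid $\{1,\dots,M\}^3$. Let $\Pi\in\mathcal S$ be the least-squares projection onto the affine functions of $\ell$. Then*

$$\inf\|S_{X,\lambda}-\Pi\|>0,$$

*where the infimum is over all $X$ with $\gamma(X)\le\gamma$, all choices of $n$ distinct interior data locations, and all $\lambda>0$.*

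The proof is in Section E of the Supporting Information. No folding of a surface of given topology can imitate the fitting of a linear trend on a large voxel grid, even if the data locations may be moved. In 3D, Corollary 1(a) shows that $\Pi$ is a limit of smoothing matrices of topological balls, for any fixed locations.

## 5 | DISCUSSION

In 3D, choosing the shape is as general as choosing an arbitrary positive-definite penalty on the contrasts of the fitted values, up to scale. Thus neither the path distances between data locations nor the topology of the domain restricts the family of smoothers. Likewise, two segmentations may agree up to arbitrarily small errors in volume and area, have the same topology, and still give unrelated fits. The results also provide two safeguards. A distant boundary is asymptotically harmless if the volume is $o(R^4)$, and so is a small modification that stays away from the data.

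These are worst-case statements. The domains depend on the target, and we give no bound on their curvature. We do not claim that anatomical shapes behave in this way. The results concern values at the data locations and the undiscretized estimator, and a finite element mesh would have to resolve the windows to reproduce them. We have not treated Dirichlet conditions, a positive reaction term, or planar domains with an unbounded number of holes.

## REFERENCES

Arnone, E., Kneip, A., Nobile, F. & Sangalli, L.M. (2022) Some first results on the consistency of spatial regression with partial differential equation regularization. *Statistica Sinica*, 32, 209–238.

Arnone, E., Negri, L., Panzica, F. & Sangalli, L.M. (2023) Analyzing data in complicated 3D domains: smoothing, semiparametric regression, and functional principal component analysis. *Biometrics*, 79, 3510–3521.

Camar-Eddine, M. & Seppecher, P. (2002) Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Mathematical Models and Methods in Applied Sciences*, 12, 1153–1176.

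Cheng, S.Y. (1976) Eigenfunctions and nodal sets. *Commentarii Mathematici Helvetici*, 51, 43–55.

Colin de Verdière, Y. (1987) Construction de laplaciens dont une partie finie du spectre est donnée. *Annales Scientifiques de l'École Normale Supérieure*, 20, 599–615.

Deny, J. & Lions, J.L. (1954) Les espaces du type de Beppo Levi. *Annales de l'Institut Fourier*, 5, 305–370.

Ettinger, B., Perotto, S. & Sangalli, L.M. (2016) Spatial regression models over two-dimensional manifolds. *Biometrika*, 103, 71–88.

Hempel, R., Seco, L.A. & Simon, B. (1991) The essential spectrum of Neumann Laplacians on some bounded singular domains. *Journal of Functional Analysis*, 102, 448–483.

Huang, J.Z., Shen, H. & Buja, A. (2008) Functional principal components analysis via penalized rank one approximation. *Electronic Journal of Statistics*, 2, 678–695.

Khovanskii, A.G. (1991) *Fewnomials*. Providence, RI: American Mathematical Society.

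Khristenko, U., Scarabosio, L., Swierczynski, P., Ullmann, E. & Wohlmuth, B. (2019) Analysis of boundary effects on PDE-based sampling of Whittle–Matérn random fields. *SIAM/ASA Journal on Uncertainty Quantification*, 7, 948–974.

Lila, E., Aston, J.A.D. & Sangalli, L.M. (2016) Smooth principal component analysis over two-dimensional manifolds with an application to neuroimaging. *Annals of Applied Statistics*, 10, 1854–1879.

Ramsay, T. (2002) Spline smoothing over difficult regions. *Journal of the Royal Statistical Society: Series B*, 64, 307–319.

Rauch, J. & Taylor, M. (1975) Potential and scattering theory on wildly perturbed domains. *Journal of Functional Analysis*, 18, 27–59.

Sangalli, L.M., Ramsay, J.O. & Ramsay, T. (2013) Spatial spline regression models. *Journal of the Royal Statistical Society: Series B*, 75, 681–703.

Wahba, G. (1990) *Spline models for observational data*. Philadelphia, PA: SIAM.

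Wood, S., Bravington, M. & Hedley, S. (2008) Soap film smoothing. *Journal of the Royal Statistical Society: Series B*, 70, 931–955.

Yomdin, Y. & Comte, G. (2004) *Tame geometry with application in smooth analysis*. Berlin: Springer.

# SUPPORTING INFORMATION

## A | POTENTIALS AND THEIR DEPENDENCE ON THE DOMAIN

*Proof of Proposition 1.* The potential $u_a^\Omega$ is nonzero for $a\ne0$, so $K_\Omega\succ0$. Green's identity gives $\sum_ia_if(p_i)=-\int_\Omega u_a^\Omega\Delta f$ for $f\in V$. The Laplacian maps $V$ onto the mean-zero functions of $L^2(\Omega)$, and its kernel consists of the constants. Hence the least value of $\int(\Delta f)^2$ among functions with values $y$ on $P$ is $y^\top K_\Omega^{-1}y$, with the inverse taken on $H$. Minimizing $|\mathbf z-y|^2+\lambda y^\top K_\Omega^{-1}y$ gives both formulas. ∎

The construction passes through domains with walls of zero thickness, so we need potentials on arbitrary domains. Let $\mathcal D(\Omega)$ be the space of functions in $H^1_{\rm loc}(\Omega)$ with square integrable gradient. For connected $\Omega$, its quotient by the constants is a Hilbert space (Deny & Lions, 1954). Consider the problem of finding $v\in\mathcal D(\Omega)$ with

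$$\int_\Omega\nabla v\cdot\nabla\varphi=\int_\Omega F\varphi\qquad\forall\varphi\in\mathcal D(\Omega).\tag{A1}$$

**Lemma 1.** *Let $O$ be a bounded connected smooth open set, and let $L\subset O$ be compact and nonempty. Let $\Omega\supset O$ be connected and open, and let $F$ be smooth, supported in $L$, with zero integral. Then (A1) has a solution, unique up to a constant, and*

$$\operatorname{osc}_\Omega v=\operatorname{osc}_Lv,\qquad\|\nabla v\|_{L^2(\Omega)}+\operatorname{osc}_\Omega v\le C(O,L)\|F\|_\infty .$$

*Proof.* Poincaré's inequality on $O$ bounds the right side of (A1) by $C\|F\|_\infty\|\nabla\varphi\|_{L^2}$. This gives existence, uniqueness, and the gradient bound. Interior estimates in $O$ then bound $\operatorname{osc}_Lv$. The function $(v-\max_Lv)_+$ vanishes on $L$. Testing with it shows that it is constant, hence zero. The same applies to $-v$. ∎

Choose $\chi\in C_c^\infty(\Omega)$ equal to one near $P$. The function $F_a=2\nabla\chi\cdot\nabla u_a^E+u_a^E\Delta\chi$ is smooth and has integral $\sum_ia_i=0$. Define $u_a^\Omega=\chi u_a^E+v$, where $v$ solves (A1) with $F=F_a$ and the constant is fixed by $\int u_a^\Omega=0$. This does not depend on $\chi$, agrees with Section 2 on smooth domains, and defines $K_\Omega$ for every domain. If $\varphi\in\mathcal D(\Omega)$ is constant near each $p_i$, then

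$$\int_\Omega\nabla u_a^\Omega\cdot\nabla\varphi=\sum_ia_i\varphi(p_i).\tag{A2}$$

For all domains containing a fixed connected smooth neighborhood of $P$, Lemma 1 gives

$$\sup_\Omega|u_a^\Omega-u_a^E|\le C|a| .\tag{A3}$$

For all domains containing $B_R$, with $R\ge R_0(P)$, we have the stronger bound

$$\sup_\Omega|u_a^\Omega-u_a^E|\le C|a|R^{-2}.\tag{A4}$$

To see this, take $\chi=\chi_0(\cdot/R)$, with $\chi_0$ equal to one on $B_{1/4}$ and supported in $B_{1/2}$. Since $\sum_i a_i=0$, we have $|\nabla^ku_a^E|\le C|a||x|^{-2-k}$ for large $|x|$ and $k=0,1$. Hence $|F_a|\le C|a|R^{-4}$. After rescaling by $R$, Lemma 1 with $O=B_1$ gives $\operatorname{osc}v\le C|a|R^{-2}$. The mean of $v$ is $-|\Omega|^{-1}\int\chi u_a^E=O(|a|R^{-2})$, and $(1-\chi)u_a^E$ has the same order. This proves (A4).

We also need continuity in the domain, uniformly over a family of deformations. Let $T$ be a compact cube of parameters. Let $\Phi_t$, $t\in T$, be diffeomorphisms of $\mathbb R^3$ that are smooth in $(t,x)$ and equal to the identity outside a compact set disjoint from $P$. Potentials on $\Phi_t(\Omega)$ will be pulled back to $\Omega$. This inserts smooth, uniformly positive coefficients in the Dirichlet integral and in the volume element, and these coefficients are trivial near $P$. Lemma 1 holds for the pulled-back problems with the same proof, uniformly in $t$.

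Let $E$ be a finite, possibly empty, union of points and compact smooth arcs, disjoint from $P$. We say that domains $\Omega_j$ *converge to the domain $\Omega$ off $E$* if:

1. each compact subset of $\Omega\setminus E$ lies in $\Omega_j$ for large $j$;
2. for each open $U\supset E$, we have $\Omega_j\subset\Omega\cup U$ for large $j$.

**Lemma 2.** *The map $t\mapsto K_{\Phi_t(\Omega)}$ is continuous. If $\Omega_j$ converges to $\Omega$ off $E$, then $K_{\Phi_t(\Omega_j)}\to K_{\Phi_t(\Omega)}$, and the pulled-back potentials converge locally uniformly in $\Omega\setminus(E\cup P)$. They also converge uniformly near any boundary point around which all the domains coincide with one half-space and all $\Phi_t$ are the identity. These convergences are uniform in $t$.*

*Proof.* By compactness of $T$, it suffices to prove convergence along arbitrary sequences $t_j\to t$. The case $\Omega_j=\Omega$ gives the continuity.

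The set $\Omega\setminus E$ is connected, so we can choose one $O$ compactly contained in it and one $\chi\in C_c^\infty(O)$ for all large $j$. By Lemma 1, the regular parts $v_j$ have bounded supremum and energy. A subsequence converges weakly in $H^1_{\rm loc}(\Omega\setminus E)$ to a bounded function $v$ of finite energy.

Points and arcs have zero capacity in $\mathbb R^3$: there are Lipschitz cutoffs with values in $[0,1]$ that vanish near $E$, tend to one almost everywhere, and have energy tending to zero. Consequently $v\in\mathcal D(\Omega)$. Moreover, bounded functions vanishing near $E$ are dense in $\mathcal D(\Omega)$ for the energy seminorm.

By condition 2, each such function, extended by zero near $E$, is a test function on $\Omega_j$ for large $j$. Since $1_{\Omega_j}\nabla v_j\rightharpoonup\nabla v$ in $L^2(\Omega)$, the limit $v$ solves the pulled-back equation (A1) on $\Omega$.

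Interior estimates give locally uniform convergence, and even reflection extends it to the flat boundary points in the statement. The $v_j$ are bounded and the symmetric difference of $\Omega_j$ and $\Omega$ has vanishing volume. Hence the means and the $L^2$ products of the potentials converge. The limit does not depend on the subsequence. ∎

## B | THE CHAMBER CONSTRUCTION

Let $\Omega_0$ be a smooth domain. Let $C_1,\dots,C_N$ be closed balls whose concentric doubles are disjoint and lie in $\Omega_0\setminus P$. Let $Y_1,\dots,Y_N$ be disjoint nonempty finite subsets of $\Omega_0\setminus P$, lying outside the doubles, and put $Y=\bigcup_kY_k$.

For $t\in T=[1/2,3/2]^N$, let $\Phi_t$ be the identity outside the doubles. On the $k$th double, let it be a rescaled copy of a fixed smooth family of radial diffeomorphisms, sending $C_k$ to the concentric ball of volume $m_k(t)=t_k|C_k|$. The first derivatives of $\Phi_t$ are bounded by an absolute constant. We take $\Phi_t$ to be the identity at $t=(1,\dots,1)$.

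Put $D=\Omega_0\setminus\bigcup_kC_k$, and define $g_k(t)\in H$ by

$$a^\top g_k(t)=\frac1{\#Y_k}\sum_{y\in Y_k}u_a^{\Phi_t(D)}(y).$$

Omitting the argument $t$ from $m_k$ and $g_k$, set

$$\widetilde K(t)=K_{\Phi_t(D)}+\sum_km_kg_kg_k^\top-\frac1{|\Omega_0|}\Big(\sum_km_kg_k\Big)\Big(\sum_km_kg_k\Big)^\top.\tag{B1}$$

Thus $a^\top\widetilde K(t)a$ is the squared $L^2(\Omega_0)$ norm, after centering, of the function equal to $u_a^{\Phi_t(D)}$ on $\Phi_t(D)$ and to $a^\top g_k(t)$ on $\Phi_t(C_k)$.

**Proposition 2.** *For every $\eta>0$, there is a smooth domain $\Omega$, obtained from $\Omega_0$ by removing one sulcus and diffeomorphic to $\Omega_0$, such that*

$$\sup_{t\in T}\|K_{\Phi_t(\Omega)}-\widetilde K(t)\|<\eta,\qquad|\Omega_0\setminus\Omega|<\eta,\qquad\operatorname{area}(\partial\Omega\cap\Omega_0)\le3\sum_k\operatorname{area}(\partial C_k).$$

*If a given closed ball $B\subset\Omega_0$ misses $Y$ and the doubles, we can also require $B\subset\Omega$.*

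*Proof.* We make a finite sequence of changes. Each has a small parameter, chosen after the preceding ones have been fixed. Everything we remove avoids $P$ and $B$, and all convergences are uniform in $t$.

*Step 1: pads.* For each $y\in Y$, remove from $D$ a smooth convex body $Q_y\subset B(y,s)$ whose boundary contains $y$ and is flat near $y$. Call the result $D_1$. As $s\to0$, it converges to $D$ off $Y$, so Lemma 2 applies.

The values of the potentials at $y$ also converge. Indeed, for fixed small $\rho$, the maximum principle and Hopf's lemma place the value at $y$ between the extremes on $\partial B(y,\rho)$. On that sphere the potentials converge uniformly. The oscillation of the limiting potential on $B(y,\rho)$ tends to zero with $\rho$.

*Step 2: arms.* Join $C_k$ to each $Q_y$, $y\in Y_k$, by a smooth arc in $D_1$ that ends transversally and away from $y$. In three dimensions these arcs can be chosen pairwise disjoint. Thicken them slightly and round the junctions. Then $C_k$, its arms, and its pads form a smooth closed 3-ball $R_k$.

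The domain $D_2=\Omega_0\setminus\bigcup_kR_k$ converges to $D_1$ off the arcs. By Lemma 2, the kernel matrices and the values of the potentials on $Y$ converge. With small pads and thin arms, the volume of $\Phi_t(R_k)$ is close to $m_k(t)$, and the area of $\partial R_k$ is close to that of $\partial C_k$.

Let $\widetilde K_2(t)$ be (B1) computed with $D_2$ and $R_k$ in place of $D$ and $C_k$. We have shown that it can be made arbitrarily close to $\widetilde K(t)$.

*Step 3: windows.* Define

$$\Sigma_k=\partial R_k\setminus\bigcup_{y\in Y_k}B(y,r),\qquad\Omega^r=\Omega_0\setminus\bigcup_k\Sigma_k .$$

The interior of $R_k$ is now part of the domain. It communicates with $D_2$ through flat circular windows of radius $r$. We claim that $K_{\Phi_t(\Omega^r)}\to\widetilde K_2(t)$ as $r\to0$.

Take $r_j\to0$ and $t_j\to t$, fix $a\in H$, and let $u_j$ be the pulled-back potentials. By Lemma 1 with $O\subset D_2$, their regular parts have bounded supremum and energy. Test functions on $D_2$, or on the interior of one $R_k$, that vanish near $Y$ are eventually admissible after extension by zero. As in Lemma 2, a subsequence therefore converges to $u+c$ on $D_2$ and to a constant $c_k$ inside each $R_k$. Here $u$ is the pulled-back potential of $\Phi_t(D_2)$ and $c$ is a constant.

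To identify $c_k$, fix $\rho$ so small that the balls $B(y,2\rho)$, $y\in Y_k$, are disjoint, lie in $\Omega_0\setminus P$, and are fixed pointwise by all $\Phi_t$. We also require that each meets the walls only in a flat disc through its center.

Let $\psi$ be the capacitary potential of the window in $B(y,\rho)$. It equals one on the window and zero on the sphere, is harmonic elsewhere, and is even under reflection in the wall. Define

$$\varphi=\begin{cases}\psi/2&\text{on the half-balls outside }R_k,\\1-\psi/2&\text{on the half-balls inside }R_k,\\1&\text{on the rest of the interior of }R_k,\\0&\text{elsewhere.}\end{cases}$$

Its traces agree across the windows, so it is a test function, and it vanishes near $P$.

On the outer half-ball $B_y^+$, put $d_y(x)=u_j(x)-u_j(x^*)$, where $x^*$ is the mirror image of $x$. This function vanishes on the window, and $\partial_\nu\psi=0$ on the rest of the flat face. Equation (A2) and Green's formula give

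$$0=\sum_{y\in Y_k}\int_{B_y^+}\nabla d_y\cdot\nabla\psi=\sum_{y\in Y_k}\int_{S_y^+}d_y\,\partial_\nu\psi ,$$

where $S_y^+$ is the outer hemisphere. The measures $-\partial_\nu\psi\,dS$ are positive. They have the same total mass for all $y$, because the windows are congruent. After normalization, suitable averages of the $d_y$ over $S_y^+$ thus sum to zero.

By even reflection across the wall, $d_y\to u+c-c_k$ uniformly on $S_y^+$. Hence

$$\Big|\sum_{y\in Y_k}\{u(y)+c-c_k\}\Big|\le\sum_{y\in Y_k}\operatorname{osc}_{B_y^+}u .$$

Letting $\rho\to0$ shows that $c_k-c$ is the average of $u$ over $Y_k$. Bounded convergence and the zero-mean normalization now prove the claim. Fix a small $r$.

*Step 4: restoring the topology.* Each $\Sigma_k$ is a sphere with $\#Y_k$ holes. Join one hole to each of the others by disjoint arcs in $\Sigma_k$. Delete thin strips around these arcs from the wall and round the corners. The wall becomes a smooth disc. As the strips shrink, the new domain converges to $\Omega^r$ off the arcs.

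Next, thicken each disc to a smooth closed 3-ball $G_k$. As the thickness shrinks, the domains converge with $E=\emptyset$. The volume of $G_k$ tends to zero, and its boundary area tends to twice the area of the disc.

Finally, connect $G_1,\dots,G_N,\partial\Omega_0$ in a chain by $N$ disjoint arcs. Remove thin tubes around the arcs and round the junctions. The domains converge off these arcs.

By Lemma 2, each of these three operations changes the kernel matrices arbitrarily little. The removed set is now one 3-ball meeting $\partial\Omega_0$ in a disc. Hence $\overline\Omega_0$ is the boundary connected sum of $\overline\Omega$ with a ball, and the two are diffeomorphic. The bounds on volume and area hold when the parameters are small enough. ∎

## C | PROOFS OF THEOREMS 1 AND 2

**From approximation to equality.** Let $N=n(n-1)/2$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$. Given $A\succ0$, enumerate the vectors $n^{-1/2}A^{1/2}(\mathbf e_i-\mathbf e_j)$, $i<j$, as $b_1,\dots,b_N$. The matrices $b_kb_k^\top$ form a basis of the symmetric operators on $H$, and their sum is $A$.

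Let $K_*$ be $K_E$ or $K_{\Omega_0}$. Suppose that the data of Section B can be chosen so that

$$\sup_{t\in T}\Big\|\widetilde K(t)-K_*-\sum_kt_kb_kb_k^\top\Big\|\quad\text{is arbitrarily small.}\tag{C1}$$

Take $\Omega$ from Proposition 2 and write $K_{\Phi_t(\Omega)}-K_*=\sum_k\theta_k(t)b_kb_k^\top$. The map $\theta$ is continuous by Lemma 2, and we can arrange that $|\theta_k(t)-t_k|\le1/2$ on $T$. The map with components $1+t_k-\theta_k(t)$ then sends $T$ into itself. At a Brouwer fixed point all $\theta_k$ equal one, so $K_{\Phi_t(\Omega)}=K_*+A$ exactly. For the existence statements it remains to verify (C1).

*Proof of Theorem 1(b).* Let $|a|=1$. We have $\int_{B_R}|u_a^E|\le CR$ and $\int_{\mathbb R^3\setminus B_R}(u_a^E)^2\le C/R$. With (A4), these give

$$\Big|\int_{B_R}(u_a^\Omega)^2-a^\top K_Ea\Big|\le\frac CR,\qquad0\le\int_{\Omega\setminus B_R}(u_a^\Omega)^2\le C|\Omega|R^{-4}.$$

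Add the two estimates and use $|\Omega|\ge|B_R|$. ∎

*Proof of Theorem 1(a).* Define $g(y)\in H$ by $a^\top g(y)=u_a^E(y)$. For $a\ne0$, the function $u_a^E$ has mean zero on $\partial B_{2R}$. It does not vanish identically there. Otherwise it would vanish outside $B_{2R}$ by the maximum principle, and on $\mathbb R^3\setminus P$ by analyticity.

Every nonzero linear functional on $H$ therefore takes a positive value on $g(\partial B_{2R})$. So the origin is interior to the convex hull of this set. Fix $\delta>0$ such that all $\delta b_k$ lie in the hull. By continuity of $g$, there are disjoint finite sets $Y_k\subset\partial B_{2R}$ over which the averages of $g$ are as close as we wish to $\delta b_k$.

Take $\Omega_0=B_L$, and balls $C_k$ of volume $\delta^{-2}$ whose doubles are disjoint and lie in $B_L\setminus\overline B_{L/2}$. Let $L\to\infty$. Part (b) gives $K_{\Phi_t(D)}\to K_E$. By (A4), $g_k(t)$ tends to the average of $g$ over $Y_k$. The last term of (B1) tends to zero. All three limits are uniform in $t$, which proves (C1).

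Apply Proposition 2 with $B=\overline B_R$, which every $\Phi_t$ fixes. ∎

*Proof of Theorem 1(c).* Use one chamber, with $t=1$, $|C_1|=R^4$, and $\Omega_0=B_L$ for $L=100R^{4/3}$. Place its double in $B_L\setminus\overline B_{L/2}$. Let $Y_1$ consist of the point $y=2R(p_1-p_2)/|p_1-p_2|$. Then $|g(y)|\ge cR^{-2}$ for large $R$, with $c>0$.

By (A4) and part (b), $g_1=g(y)+O(L^{-2})$ and $K_D=K_E+O(L^{-1})$. Formula (B1) reads

$$\widetilde K=K_D+R^4\big(1-R^4/|B_L|\big)\,g_1g_1^\top ,$$

which stays bounded away from $K_E$. Apply Proposition 2 with $B=\overline B_R$ and $\eta=1/R$. The resulting domain has volume at most $|B_L|=O(R^4)$. ∎

*Proof of Theorem 2(a).* Fix $N$ distinct points of $\Omega_0\setminus P$, and let $C_k$ be the balls of volume $\delta^2$ centered at them. Fix $c$ so that all the numbers $b_{ki}+c$ are positive. Let $Y_k=\{y_{k1},\dots,y_{kn}\}$, where all these points are distinct and

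$$|y_{ki}-p_i|=\frac{\delta}{4\pi n(b_{ki}+c)} .$$

The bound (A3) holds on $\Phi_t(D)$ uniformly in $t$ and small $\delta$. For $a\in H$, it gives

$$a^\top g_k(t)=\delta^{-1}\sum_ia_i(b_{ki}+c)+O(|a|)=\delta^{-1}a^\top b_k+O(|a|).$$

Therefore $m_kg_kg_k^\top=t_kb_kb_k^\top+O(\delta)$ and $m_kg_k=O(\delta)$. As $\delta\to0$, with $t$ varying arbitrarily, $\Phi_t(D)$ converges to $\Omega_0$ off the centers. Lemma 2, applied without deformation, gives $K_{\Phi_t(D)}\to K_{\Omega_0}$ uniformly in $t$. This proves (C1).

The domain of Proposition 2 has new boundary area $O(\delta^{4/3})$ and lost volume below $\eta$. The map $\Phi_t$ preserves $\Omega_0$ and increases these quantities by at most an absolute factor. Choosing $\delta$ and $\eta$ small gives an $\varepsilon$-modification. ∎

*Proof of Theorem 2(b).* Let $a_j\to a$, and let $u_j=u_{a_j}^{\Omega_j}$, extended by zero. We first show that if $u_j$ is bounded in $L^2(\Omega_0)$, then every weak limit $u$ equals $u_a^{\Omega_0}$.

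Test (A2) with $\zeta^2u_j$, where $\zeta$ is smooth and vanishes near $P$. This gives

$$\int_{\Omega_j}\zeta^2|\nabla u_j|^2\le4\int_{\Omega_j}u_j^2|\nabla\zeta|^2 .$$

So $1_{\Omega_j}\nabla u_j$ is bounded in $L^2$ outside every neighborhood of $P$.

Truncate $u_j$ at the levels $\pm\varepsilon_j^{-1/2}$. The truncation acts on a set of vanishing volume. It therefore changes $u_j$, and $1_{\Omega_j}\nabla u_j$ away from $P$, by $o(1)$ in $L^1$. The jump of the truncated function across $\partial\Omega_j\cap\Omega_0$ has total mass at most $\varepsilon_j^{1/2}$. It follows that $1_{\Omega_j}\nabla u_j\rightharpoonup\nabla u$ away from $P$. Thus $u$ satisfies (A2) on $\Omega_0$ for all $\varphi\in C^\infty(\overline\Omega_0)$ that are constant near each $p_i$.

The difference $u-u_a^{\Omega_0}$ is square integrable, harmonic off $P$, and has zero flux around each $p_i$. In its spherical harmonic expansion at $p_i$, the flux condition excludes the monopole, and square integrability excludes all higher singular terms. The singularities are therefore removable. The difference solves the homogeneous Neumann problem and has mean zero, so it vanishes.

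Weak lower semicontinuity of the norm now gives $\liminf_ja_j^\top K_{\Omega_j}a_j\ge a^\top K_{\Omega_0}a$ for every convergent sequence $a_j\to a$. Compactness of the unit sphere of $H$ proves the first assertion.

For the second, fix $a$ and use one cutoff $\chi$ supported in the common neighborhood of $P$. Let $v_j$ be the solution of (A1) on $\Omega_j$ with minimum zero, and put $\omega_j=\operatorname{osc}v_j$. Then $\int|\nabla v_j|^2=\int F_av_j\le C\omega_j$.

Suppose that $\omega_j\to\infty$ along a subsequence. The functions $1_{\Omega_j}v_j/\omega_j$ take values in $[0,1]$ and have total variation in $\Omega_0$ at most $C\omega_j^{-1/2}+\varepsilon_j$. A subsequence converges in $L^1$ to a constant. By interior estimates, it converges uniformly on the support of $F_a$. But Lemma 1 says that the oscillation on this support is one, a contradiction.

Hence $1_{\Omega_j}v_j$ is bounded in $L^\infty$ and in total variation, so it is precompact in $L^2$. The potentials then converge strongly, and the first part of the proof identifies their limit. ∎

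## D | PROOFS OF THE COROLLARIES

Let $K_*$ be the reference kernel of the class $\mathcal C$, and let $S_*$ be the matrix obtained from it by (2). By Theorems 1(a) and 2(a), every $K\succ K_*$ is attained in $\mathcal C$.

*Proof of Corollary 1.* On $H$, formula (2) reads $S=I-\lambda(K+\lambda I)^{-1}$. It is order preserving, as is its inverse $K=\lambda\{(I-S)^{-1}-I\}$. In (a), this $K$ exceeds $K_*$ for large $\lambda$.

In (b), necessity follows from Theorems 1(b) and 2(b). For sufficiency, the matrices $(1-2/j)S+(S_*+I)/j$, $j\ge3$, lie strictly between $S_*$ and $I$ and converge to $S$. Realize the $j$th one with $R=j$ or $\varepsilon=1/j$. ∎

*Proof of Corollary 2.* Put $W_0=(I-J)W$ and $r=(I-J)(\mathbf z-W\beta^*)$. The vector $r$ and the columns of $W_0$ are linearly independent. So there is $G\succ0$ on $H$ with $W_0^\top Gr=0$. For large $c$, choose $\Omega\in\mathcal C$ with $K_\Omega=cG^{-1}-\lambda I$ on $H$. By Proposition 1, minimizing over $f$ leaves a generalized least-squares criterion with weight $\lambda G/c$. Its unique minimizer is $\beta^*$. ∎

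*Proof of Corollary 3.* For a smoothing matrix $S$, minimizing (3) over $f$ gives the values $SZ^\top s$ and the criterion $\operatorname{tr}(ZZ^\top)-s^\top ZSZ^\top s$. Thus $s$ must be a leading eigenvector of $ZSZ^\top$.

Normalize $|b|=1$ and put $S'=J+bb^\top/2$. The Gram matrix of $Z\mathbf 1/\sqrt n$ and $Zb/\sqrt2$ has a nonzero off-diagonal entry. Hence $ZS'Z^\top$ has a simple leading eigenvalue, and its unit eigenvector $s$ satisfies $b^\top y\ne0$ for $y=Z^\top s$.

Let $Q$ be the orthogonal projection onto $H\cap y^\perp$, and set $S=S'+\eta Q$ with $0<\eta<1/2$. Since $b^\top y\neq0$, we have $0\prec S\prec I$. Since $Qy=0$, the vector $s$ remains an eigenvector of $ZSZ^\top$ with the same eigenvalue. For small $\eta$, this eigenvalue is still simple and leading. The component has values $Sy=Jy+(b^\top y)b/2$. Apply Corollary 1(a). ∎

## E | PROOF OF THEOREM 3

The next lemma uses a Rolle-type argument in the manner of Khovanskii (1991). The subsequent count of cubes follows the idea of Vitushkin variations (see Yomdin & Comte, 2004).

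**Lemma 3.** *Let $\widehat X$ be a compact Riemann surface of genus at most $\gamma$, and let $\Lambda\subset\widehat X$ have at most eight points. Let $w_1,w_2$ be real harmonic functions on $\widehat X\setminus\Lambda$, with at most logarithmic singularities, that are linearly independent modulo constants. For all but finitely many $c$, the set $\{w_1=c\}$ is a compact smooth curve on which $w_2$ has at most $C(\gamma)$ critical points.*

*Proof.* Here "bounded" means bounded in terms of $\gamma$. The forms $\omega_l=2\partial w_l$ are meromorphic and nonzero, with at most eight simple poles, and $dw_l=\operatorname{Re}\omega_l$. Each has at most $2\gamma+6$ zeros. So $\phi=\omega_2/\omega_1$ is a meromorphic function of bounded degree.

Except for finitely many $c$, the level set stays away from $\Lambda$ and from the zeros of $\omega_1$. It is then a compact smooth curve. On its tangent vectors, $\omega_1$ is nonzero and purely imaginary. Hence $w_2$ is critical along the curve exactly where $\phi$ is real. If $\phi$ is constant, it is not real, by independence, and we are done.

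Otherwise, put $\Gamma=\phi^{-1}(\mathbb R)$ and $\psi=i\omega_1/d\phi$. The function $\psi$ is meromorphic of bounded degree. Along $\Gamma$, parametrized locally by $\tau=\phi$, we have

$$dw_1/d\tau=\operatorname{Im}\psi .$$

Let $d=\deg\phi+\deg\psi$. The $(d+1)^2$ monomials $\phi^k\psi^l$ with $0\le k,l\le d$ have poles dominated by one divisor of degree $d^2$. They therefore lie in a space of dimension at most $d^2+1$. So $Q(\phi,\psi)=0$ for a nonzero polynomial $Q$ of bounded degree.

Multiply $Q$ by the polynomial with conjugate coefficients and delete repeated factors. This gives a real square-free polynomial $Q_*$ with $Q_*(\phi,\psi)=0$. It has positive degree in the second variable, because $\phi$ is not constant. Its leading coefficient and its discriminant in that variable are nonzero polynomials in $\tau$ of bounded degree.

Remove from $\mathbb R$ their zeros, the critical values of $\phi$, and the images under $\phi$ of $\Lambda$ and of the poles of $\psi$. A bounded number of intervals remain. Over each of them, $\Gamma$ consists of $\deg\phi$ arcs.

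Along one such arc, $\psi$ is a continuous simple root of the real polynomial $Q_*(\tau,\cdot)$. It is therefore either always real or never real. So $w_1$ is constant or strictly monotone on each arc. Exclude the constant values, and the values of $w_1$ at the finitely many remaining points of $\Gamma$. Every other level set meets each arc at most once. ∎

*Proof of Theorem 3.* Suppose that $M\ge2$ and that $S_{X,\lambda}\to\Pi$ along some sequence of surfaces, locations, and smoothing parameters. We show that $M$ is bounded in terms of $\gamma$.

Let $\kappa_1\ge\dots\ge\kappa_{n-1}>0$ be the eigenvalues of $K_X$ on $H$, with orthonormal eigenvectors $\xi_l$. By (2), $\kappa_4/\kappa_3\to0$, and the span of $\xi_1,\xi_2,\xi_3$ tends to $H_\Pi=H\cap\operatorname{range}\Pi$.

Define $g(x)\in H$ by $a^\top g(x)=u_a^X(x)$. The functions $\xi_l^\top g$ have mean zero, are orthogonal in $L^2(X)$, and have squared norms $\kappa_l$. For a triple $\alpha$ of indices, let $D_\alpha(x_0,\dots,x_3)$ be the determinant whose $k$th row is $\big(1,(\xi_l^\top g(x_k))_{l\in\alpha}\big)$. Expanding the determinant and using orthogonality gives

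$$\int_{X^4}D_\alpha^2=24\,|X|\prod_{l\in\alpha}\kappa_l .$$

With $\alpha_0=\{1,2,3\}$, there are therefore interior points $x_0,\dots,x_3\notin P$ at which

$$\sum_{\alpha\ne\alpha_0}D_\alpha^2<2\binom{n-1}3\frac{\kappa_4}{\kappa_3}\,D_{\alpha_0}^2 .$$

The $D_\alpha$ are the Plücker coordinates of the span of the vectors $g(x_k)-g(x_0)$, $k=1,2,3$. This span thus tends to $H_\Pi$.

Let $G$ be the symmetric Neumann Green function of $X$. Up to a multiple of $\mathbf 1$, the vector $g(x_k)-g(x_0)$ lists the values on $P$ of $G(x_k,\cdot)-G(x_0,\cdot)$. This function is harmonic away from $x_0$ and $x_k$ and satisfies the Neumann condition. Far enough along the sequence, there are hence linear combinations $w_1,w_2,w_3$ of these three functions and a constant such that

$$|w_l(p_i)-\ell_l(i)|<1/4\qquad\text{for all }i\text{ and }l,$$

and $w_1,w_2,w_3$ are linearly independent modulo constants.

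Give $X$ its conformal structure. If it has a boundary, extend the $w_l$ evenly to its double. We obtain functions as in Lemma 3, on a compact Riemann surface $\widehat X$ with at most eight points removed. Let $\mathcal I\subset\mathbb R^3$ be the image of $(w_1,w_2,w_3)$. It is connected.

Consider the $3(M+1)$ planes $y_l=k+1/2+\theta$, for $l=1,2,3$ and $k=0,\dots,M$. Choose $|\theta|<1/4$ so that all these levels avoid the exceptional values of Lemma 3, for every ordered pair of the $w_l$. The planes bound $M^3$ unit cubes. Since $\ell$ is onto, $\mathcal I$ meets the interior of each cube. Being connected, it also meets the boundary of each.

Each component of a level curve is closed, so it contains a critical point of each of the other two coordinates. By Lemma 3, the part of $\mathcal I$ in one plane is thus a union of at most $2C(\gamma)$ arcs, along which both remaining coordinates are monotone. Such an arc meets $O(M)$ closed squares of the grid.

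Consequently $\mathcal I$ meets at most $C'(\gamma)M^2$ faces of cubes. Each face belongs to at most two cubes, so $M^3\le2C'(\gamma)M^2$. Any integer $M>\max\{1,2C'(\gamma)\}$ therefore has the property stated in the theorem. ∎
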